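\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The Smallest Attractive Set of Observers for Set-valued Lur'e Systems with Unmatched Uncertainties Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For set-valued Lur'e systems whose uncertainty leaves the range of observation, Adly, Huang and Le constructed a sliding mode observer whose error is attracted by a ball of explicit radius $R$. They raised the problem of optimizing this radius. We prove that no algorithm solves it, even approximately. Let $\rho$ be the infimum of the radii achieved by causal observers. For every $\delta\in(0,1/2)$, no algorithm separates the systems with $\rho\le\delta R$ from those with $\rho\ge(1-\delta)R$. This holds in two settings, both satisfying their matrix conditions with $P=I$. In the first, the uncertainty has constant Euclidean bounds, only one state is unmeasured, and the number of dry friction contacts is arbitrary. In the second, the plant is fixed, with one contact and a sinusoidal input, and only the polyhedral norm bounding the measurable uncertainty varies. In the first setting, with a single scalar uncertainty, the existence of an exact observer is also undecidable. In contrast, for stable linear plants and uncertainty sets of these two kinds with nonempty interior, $\rho$ can be computed within a factor $3$.
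\end{abstract}

\section{Introduction}

A set-valued Lur'e system is a linear system in feedback with a monotone set-valued operator. Mechanisms with dry friction and circuits with ideal diodes are typical examples \cite{BT}. Their states are usually measured only in part, and the remaining coordinates must be estimated in spite of unknown forces. We study the best accuracy that can be guaranteed for
\begin{equation}\label{sys}
\dot x=Ax+B\omega+f(t)+\xi(t),\qquad \omega\in-\mathcal F(Cx),\qquad y=Fx,
\end{equation}
where $\mathcal F$ is maximal monotone, $f$ is a known input and $\xi$ is a bounded uncertainty.

Brogliato and Heemels \cite{BH} treated the case $\xi=0$ by passivity. Le \cite{Le} and Adly and Le \cite{AL} used sliding modes to reject uncertainties in the range of observation ${\rm Im}(P^{-1}F^T)$, where $P$ is the matrix of the storage function. Adly, Huang and Le \cite{AHL} then allowed a general uncertainty $\xi=P^{-1}F^T\xi_1+\xi_2$, with $\|\xi_1\|\le\kappa_1$ and $\|\xi_2\|\le\kappa_2$. When $P=I$, the error of their observer satisfies
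\begin{equation}\label{bound}
\limsup_{t\to\infty}\|\tilde x(t)-x(t)\|\le R:=\kappa_2/\epsilon,
\end{equation}
where $\epsilon$ is the margin in their matrix inequality. In their conclusions they propose to optimize this attractive set.

The radius $R$ can be very pessimistic. For linear systems, exact estimation is governed by the strong detectability test of Hautus \cite{Hau}, and higher order sliding modes remove the range condition \cite{FLD}. Sufficient conditions for nonlinear systems continue to be improved, see for instance \cite{AMF,Ann}. This leads to two questions. Is there a design procedure whose attractive set is always comparable to the best one? Is there a necessary and sufficient test for the existence of an exact observer?

We answer both questions negatively, with no restriction on the form of the observer. To each Turing machine we attach a system \eqref{sys} that satisfies the matrix conditions of \cite{AHL}. If the machine halts from every configuration, an observer that uses finitely many quantized samples achieves the radius $\delta R$. Otherwise no causal observer does better than $(1-\delta)R$. Theorem \ref{thA} proves this for the Euclidean bounds of \cite{AHL}, with one unmeasured state and many friction contacts. It also treats exact observers when $\kappa_1=0$. Theorem \ref{thB} proves it for one fixed plant with a single contact, when $\xi$ is measurable and bounded in a polyhedral norm. Consequently, every terminating procedure that certifies a radius returns almost $R$, or more, on systems where $\delta R$ is achievable. Proposition \ref{linear} shows that the set-valued term is responsible.

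The idea is that the switching of a friction force normally reveals the unmeasured state. The uncertainty can hide this signature only by staying on the boundary of its admissible set. This turns inequalities into exact equations, and we arrange that these equations carry out a computation.

Undecidability is known for control and stability problems of discrete-time piecewise linear systems \cite{Son,BBKPT,BBKT}, for reachability with piecewise constant derivatives \cite{AMP}, and, recently, for stability of continuous-time switched linear systems \cite{Sw}. Reachability for continuous-time linear systems with constrained inputs is studied in \cite{DP}. These works do not concern the accuracy of observers. Our plants have bounded solutions, and they have an exponentially convergent observer as soon as $\xi_2=0$. We borrow the coding of tapes by real numbers from Moore \cite{Moo}, the use of Hooper's theorem from \cite{BBKPT}, the alternation of two registers from Branicky \cite{Bra}, and the representation of a union by faces of a convex hull from disjunctive programming \cite{Bal}.

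Section 2 collects the notations and the facts about Turing machines. Section 3 contains the main results. Two explicit examples are given in Section 4, and Section 5 lists the remaining questions.

\section{Notations and mathematical background}

We write $\|\cdot\|$ for the Euclidean norm and $\ball$ for its closed unit ball. On $\R$, $\Sign(z)=\{z/|z|\}$ for $z\ne0$ and $\Sign(0)=[-1,1]$. A rational polytope is the convex hull of finitely many rational points. Its description by rational affine inequalities can be computed, and conversely.

Two elementary facts are used repeatedly. An absolutely continuous function has zero derivative almost everywhere (a.e.) on each of its level sets. If an affine function attains its maximum over $\conv S$ at a point, this point is a convex combination of maximizers that belong to $S$.

A configuration of a Turing machine consists of an arbitrary state and an arbitrary infinite tape with a marked head position. The machine is \emph{immortal} if it has an infinite run from some configuration, and \emph{mortal} otherwise. The runs of a mortal machine have bounded length, because the configurations that survive $j$ steps form a decreasing sequence of compact sets.

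\begin{theorem}[Hooper \cite{Hoo}]\label{hooper}
No algorithm decides whether a given Turing machine is mortal.
\end{theorem}

Given $\Gamma_+,\Gamma_-\subset\R^5\times\R^5$, a \emph{chain} is a finite or infinite sequence $(a_j)$ such that $(a_j,a_{j+1})\in\Gamma_+\cup\Gamma_-$ for all consecutive terms.

\begin{lemma}\label{chains}
From a Turing machine one can compute an integer $M_0$ and rational polytopes $\Gamma_\pm\subset[0,M_0]^5\times[0,M_0]^5$ with the following property. If the machine is immortal, there is an infinite chain. If it is mortal, chains have bounded length.
\end{lemma}

\begin{proof}
Let the states be $1,\dots,n_0$ and the symbols $0,\dots,n_1-1$. We may assume that there is at least one instruction. The maps $E_s(\lambda)=(2s+\lambda)/(2n_1)$ send $[0,1]$ onto disjoint subintervals. We decode $\lambda\in[0,1]$ as an infinite word. If $\lambda=E_s(\lambda')$ with $\lambda'\in[0,1]$, its word is $s$ followed by the word of $\lambda'$. Otherwise its word is $00\dots$. Conversely, we encode $s_1s_2\dots$ by $\lim_jE_{s_1}\circ\dots\circ E_{s_j}(0)$. A configuration is represented by its state, its left half-tape, and its right half-tape including the scanned cell.

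An instruction that changes the state $q$ and the symbol $s$ into $q'$ and $s'$ gives the sets of pairs
\begin{align*}
&\big((q,\lambda,E_s(\lambda')),\ (q',E_{s'}(\lambda),\lambda')\big)&&\text{for a move to the right},\\
&\big((q,E_i(\lambda),E_s(\lambda')),\ (q',\lambda,E_i(E_{s'}(\lambda')))\big)&&\text{for a move to the left},
\end{align*}
where $\lambda,\lambda'$ range over $[0,1]$, with one set for each symbol $i$ in the second case. These sets are rational polytopes. List them as $\Delta_1,\dots,\Delta_J$ with $J\ge2$, repeating one if necessary. Each of their elements decodes to a step of the machine, and each step is encoded by one of their elements.

Put $Z=[1,n_0]\times[0,1]^2$, $M_0=\max\{n_0,J^2\}$ and
\begin{align*}
\Gamma_+&=\conv\big\{((j,j^2,\zeta),(j+1,(j+1)^2,\zeta)):\ j=1,\dots,J-1,\ \zeta\in Z\big\},\\
\Gamma_-&=\conv\big\{((j,j^2,\zeta),(1,1,\zeta')):\ j=1,\dots,J,\ (\zeta,\zeta')\in\Delta_j\big\}.
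\end{align*}
A step in $\Delta_j$ is reproduced by $j-1$ steps in $\Gamma_+$ and one in $\Gamma_-$. Hence an infinite run gives an infinite chain.

Conversely, any $J$ consecutive steps of a chain include one in $\Gamma_-$. After the first such step, the first two coordinates are always $(j,j^2)$ for an integer $j$, since $\Gamma_+$ acts on them by $(r,r')\mapsto(r+1,r'+2r+1)$. The points $(j,j^2)$ are vertices of their convex hull. Thus every later step in $\Gamma_-$ has $(\zeta,\zeta')\in\Delta_j$, while steps in $\Gamma_+$ preserve $\zeta$. Arbitrarily long chains therefore give arbitrarily long runs.
\end{proof}

\section{Optimal observers and the computability analysis}

We consider \eqref{sys}, with $x\in\R^n$, under the following assumptions.

\medskip\noindent\textbf{Assumption 1:} The operator describes $m$ dry friction contacts, that is, $\mathcal F(z)=\Sign(z_1-d_1)\times\dots\times\Sign(z_m-d_m)$ for some constants $d_i$.

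\medskip\noindent\textbf{Assumption 2:} The matrix $A$ is Hurwitz, and $\epsilon>0$, $L$, $K$ are given such that
\[
(A-LF)+(A-LF)^T+2\epsilon I\le0,\qquad B^T=C-KF.
\]

\noindent\textbf{Assumption 3:} The uncertainty $\xi$ is measurable, with values in a known compact convex set $\Xi=-\Xi$.

\medskip\noindent\textbf{Assumption 4:} The known input $f$ belongs to a given set $\mathcal U\subset L^\infty(\R;\R^n)$ that is nonempty, bounded, weak$^*$ closed and invariant under time shifts.

\begin{remark}
Assumptions 1 and 2 imply Assumptions 1--3 of \cite{AHL} with $P=I$ and $L_f=0$. The unmatched part of the uncertainty is $\xi_2=\Pi\xi$, where $\Pi$ is the orthogonal projection onto $\ker F$. The radius in \eqref{bound} is therefore
\[
R=\epsilon^{-1}\max_{\xi\in\Xi}\|\Pi\xi\|.
\]
It is obtained in \cite[Theorem 2(a)]{AHL} from the error estimate $\frac12\frac{d}{dt}\|e\|^2\le-\epsilon\|e\|^2+\epsilon R\|e\|$, which does not use the continuity of $\xi$.
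\end{remark}

\begin{definition}
An \emph{observer} is any rule that assigns an estimate $\tilde x(t)$ to the restrictions of $f$ and $y$ to $[0,t]$. Its \emph{radius} is the supremum of $\limsup_{t\to\infty}\|\tilde x(t)-x(t)\|$ over all solutions of \eqref{sys}. It is \emph{exact} if its radius is zero. The \emph{optimal radius} $\rho$ is the infimum of the radii of all observers.
\end{definition}

Our lower bounds apply to all these observers. For the upper bounds a much smaller class suffices. A \emph{table observer} reads $\tilde x(t)$ from a finite table, addressed by quantized values of $y(t-s)$ and $\int_{t-s}^tf$ for finitely many fixed delays $s$.

Two solutions $x,\bar x$ are \emph{indistinguishable} if they have the same $f$ and the same $y$. Bars always refer to the second solution, and $\eta:=\xi-\bar\xi$. The next lemma is a form of the usual principle of set-membership estimation, see for example \cite{ST}. Since $A$ is Hurwitz and $\omega,f,\xi$ are uniformly bounded, there is a closed ball $X$ in which every solution eventually stays.

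\begin{lemma}\label{pairs}
Suppose that Assumptions 1--4 hold.
\begin{enumerate}
\item[\rm(a)] If an indistinguishable pair satisfies $\|x-\bar x\|\ge2k$ on $[0,\infty)$, then $\rho\ge k$.
\item[\rm(b)] Suppose that $\|x(0)-\bar x(0)\|\le r$ for every bounded indistinguishable pair on $(-\infty,0]$, and let $r'>r$. Then there is $T>0$ such that every indistinguishable pair in $X$ on an interval of length $T$ ends at distance at most $r'$. Moreover, some table observer has radius at most $r'$, even under sufficiently small measurement noise. In particular $\rho\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two solutions receive the same estimate, so at each time one of the two errors is at least $k$.

(b) For an integer $j$, consider two solutions in $X$ on $[-j,0]$, with possibly different inputs in $\mathcal U$. Call them $j$-close if their values of $y(t)$ and of $\int_t^0f$ differ by at most $1/j$ at the times $t=-i/j$, $0\le i\le j^2$. We claim that, for some $j$, all $j$-close solutions end at distance at most $r'$.

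Otherwise, take a counterexample for each $j$. These solutions are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly on $(-\infty,0]$, and $\omega,f,\xi$ converge weakly$^*$. The constraints on $f$ and $\xi$ pass to the limit. So does the friction law: $|\omega_i|\le1$ is preserved, and $\omega_i$ is eventually constant near any time at which the limit has $(Cx)_i\ne d_i$. The limits form a bounded indistinguishable pair that ends at distance at least $r'>r$, a contradiction.

Take $T=j$, and partition the bounded range of the data into finitely many cells of diameter at most $1/(2j)$. Allow noise of size $1/(4j)$. For each cell, store the final state of one solution in $X$ that can produce data in this cell, if there is one. Any two such solutions are $j$-close, which proves the assertion.
\end{proof}

We next realize chains by a differential inclusion with two polyhedral modes. Its initial state and its switching signal are arbitrary, so the inclusion has to enforce its own timing. Fix $N=1000$, and write
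\[
w=(\alpha,\beta,h,g,\mu,c,s,\tau,a,b)\in\R^8\times\R^5\times\R^5=\R^{18}.
\]
The coordinates of a velocity $w'\in\R^{18}$ are denoted by $\alpha',\beta',\dots$. We use the linear form
\[
\sigma(w,w')=h+g'/4 .
\]
Given rational polytopes $\Gamma_\pm\subset[0,M_0]^5\times[0,M_0]^5$, let $H$ be the convex hull of the following three sets of points $(\beta,c,s,a,b)$:
\begin{align*}
H_+&:\quad \beta=-1,\quad |c|\le1,\quad s=1,\quad (a,b)\in\Gamma_+,\\
H_-&:\quad \beta=-1,\quad |c|\le1,\quad s=-1/2,\quad (a,b)\in\Gamma_-,\\
H_*&:\quad \beta=1,\quad c=1,\quad s=0,\quad a=b\in[0,M_0]^5 .
\end{align*}
Put $M=7N+M_0$. The rational polytopes $Q_0,Q_1\subset[-M,M]^{36}$ consist of the pairs $(w,w')$ that satisfy
\begin{equation}\label{common}
\alpha'=-\beta,\qquad\beta'=\alpha,\qquad h\ge0,\qquad h'=4g,\qquad\tau'=1-4N\sigma
\end{equation}
and, respectively,
\begin{align*}
Q_0&:\quad\sigma=0,\quad h=g=\mu=0,\quad c'=-s/3,\quad s'=c/3,\quad a'=0,\\
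Q_1&:\quad\sigma=1,\quad\mu=\alpha-1\ge0,\quad(\beta,c,s,a,b)\in H,\quad b'=0 .
\end{align*}
They are the faces $\sigma=0$ and $\sigma=1$ of $Q:=\conv(Q_0\cup Q_1)$. The inclusion is
\begin{equation}\label{inc}
(w(t),\dot w(t))\in Q_0\cup Q_1\quad\text{a.e.}
\end{equation}
Here $(\alpha,\beta)$ is a clock, $(h,g)$ fixes the duration of mode $1$, $(c,s)$ reads the duration of mode $0$, $\tau$ forces the modes to alternate, and $a,b$ are registers.

\begin{lemma}\label{machine}
The inclusion \eqref{inc} has the following properties.
\begin{enumerate}
\item[\rm(a)] If it has solutions on arbitrarily long intervals, then there are arbitrarily long chains.
\item[\rm(b)] If there is an infinite chain, then it has a solution on $[0,\infty)$ for which, up to a null set, $\sigma=1$ exactly on the intervals $[t_j,t_j+\pi/2]$, $j\ge0$, where $t_j=2\pi(Nj+n_j)$ and $n_j\in\{0,1\}$.
\item[\rm(c)] If $w$ is absolutely continuous, $(w,\dot w)\in Q$ a.e., and $\sigma=1$ a.e.\ on $\{h>0\}$, then $w$ solves \eqref{inc}.
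\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w$ be a solution on $[0,T]$, and let $O=\{t\in(0,T):(h,g)\ne(0,0)\}$. On $O$ we have $\sigma=1$ a.e. Outside $O$ we have $h=0$ and $\dot g=0$ a.e., so $\sigma=0$ a.e. By continuity $\alpha\ge1$ on the closure of $O$. Since $\alpha(t+\pi)=-\alpha(t)$, this closure contains no interval of length $\pi$.

Call a component $(t_-,t_+)$ of $O$ a \emph{pulse} if $0<t_-<t_+<T$. On a pulse, $\dot h=4g$ and $\dot g=4(1-h)$ with zero initial values. Thus
\begin{equation}\label{hg}
h=1-\cos4(t-t_-),\qquad g=\sin4(t-t_-),
\end{equation}
and every pulse has length exactly $\pi/2$. Two pulses cannot share an endpoint, so consecutive pulses are separated by gaps of positive length in mode $0$. There are at most two other components, each of length at most $\pi$. The equation for $\tau$ gives $4N\,{\rm meas}(O)\ge T-2M$. Hence the number of pulses is bounded below by a quantity that tends to infinity with $T$.

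Discard the first and the last pulse. At both ends of a remaining pulse we have $\mu=0$, by continuity from the gaps, and therefore $\alpha=1$. The clock makes a quarter turn during the pulse, so $(\alpha,\beta)(t_+)=(-\beta,\alpha)(t_-)$. It follows that
\[
(\alpha,\beta)(t_-)=(1,-1),\qquad(\alpha,\beta)(t_+)=(1,1).
\]
At $t_+$, the point $(\beta,c,s,a,b)$ thus lies in the face $H_*$ of $H$. This gives $a=b$ and $(c,s)=(1,0)$.

Between two remaining pulses the clock turns from $(1,1)$ to $(1,-1)$. The gap therefore has length $3\pi/2+2\pi l$ for an integer $l\ge0$, and at its end
\begin{equation}\label{read}
s=\sin(\pi/2+2\pi l/3)=
\begin{cases}1&\text{if $3$ divides $l$},\\-1/2&\text{otherwise}.\end{cases}
\end{equation}
The face $\beta=-1$ of $H$ is $\conv(H_+\cup H_-)$, and the values in \eqref{read} single out $H_+$ and $H_-$ in it. Hence $(a,b)\in\Gamma_+\cup\Gamma_-$ at the start of the second of the two pulses. Now $b$ is constant during a pulse, $a=b$ at its end, and $a$ is constant during a gap. Thus the values of $a$ at the starts of the pulses, from the third pulse on, form a chain.

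(b) Let $(a_j,a_{j+1})\in\Gamma_{\iota_j}$ with $\iota_j\in\{+,-\}$, for $j\ge0$. Put $n_{-1}=0$, and choose $n_j\in\{0,1\}$ equal to $n_{j-1}$ if and only if $\iota_j=+$. We start the construction at the negative time $t_{-1}+\pi/2$, with $a=b=a_0$ and $(c,s)=(1,0)$. Take
\[
\alpha=\cos t+\sin t,\qquad\beta=\sin t-\cos t .
\]
On the prescribed pulses define $h,g$ by \eqref{hg} and put $\mu=\alpha-1\ge0$. On the gaps these three variables are zero.

During the gap before $t_j$, keep $a=a_j$, move $b$ at constant speed from $a_j$ to $a_{j+1}$, and let $(c,s)$ rotate as required by $Q_0$. This gap has $l=999+n_j-n_{j-1}$. By \eqref{read}, the point $(\beta,c,s,a,b)$ belongs to $H_{\iota_j}$ at time $t_j$. During the pulse $\beta$ increases from $-1$ to $1$. Let the point move, affinely in $\beta$, along the segment that ends at $(1,1,0,a_{j+1},a_{j+1})\in H_*$. It stays in $H$, and $b$ is constant.

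Finally define $\tau$ by \eqref{common} and $\tau(0)=0$. It vanishes at the nonnegative multiples of $2\pi N$, so $|\tau|\le2\pi N$. All coordinates of $w$ and $\dot w$ are then bounded by $M$.

(c) A.e.\ on $\{h=0\}$ we have $4g=\dot h=0$, hence $\dot g=0$ and $\sigma=0$. Thus $\sigma\in\{0,1\}$ a.e.
\end{proof}

From now on $Q$ and $M$ are those obtained from a given Turing machine through Lemma \ref{chains}. If the machine is mortal, \eqref{inc} has no solution on an unbounded interval. If it is immortal, Lemma \ref{machine}(b) applies. Our first theorem concerns the uncertainty bounds used in \cite{AHL}.

\begin{theorem}\label{thA}
From a Turing machine and rational numbers $\delta\in(0,1/2)$, $\kappa_1\in[0,\delta/3]$, one can compute a system \eqref{sys} with rational data that satisfies Assumptions 1--4 and has the following properties. The output consists of all state coordinates except one, $x_0$. The known input is $f=Gu+f_0$, where $u$ is any measurable control with values in a given box. The uncertainty set is
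\[
\Xi=\{\xi:\ \|F\xi\|\le\kappa_1,\ |\xi_0|\le\kappa_2\}.
\]
The dimensions $n,m$ depend on the machine. In addition:
\begin{enumerate}
\item[\rm(a)] If the machine is mortal, some table observer has radius at most $\delta R$.
\item[\rm(b)] If the machine is mortal and $\kappa_1=0$, some observer has zero error after a finite time along every solution.
\item[\rm(c)] If the machine is immortal, then $\rho\ge(1-\delta)R>0$. This remains true when only constant uncertainties are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
Describe the polytope $\{(w,w',z_*):(w,w')\in Q,\ z_*=h\}$ by rational affine inequalities $\ell_j\ge0$, $1\le j\le l$, scaled so that $\ell_j\le1$ on it. Put $m=l+4$, choose an integer $k\ge(m+3)/\delta$, and set
\[
\kappa_2=k+3,\qquad\gamma_{-1}=\gamma_1=1,\qquad\gamma_0=1-\kappa_1 .
\]
The control $u$ takes values in $[-2M,2M]^{18}$, and $u_h$ is its coordinate corresponding to $h$. For $i\in\{-1,0,1\}$ and $1\le j\le l$, the system is
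\begin{equation}\label{plantA}
\begin{aligned}
\dot x_0&=-x_0+\omega_{-1}+\omega_0+\omega_1+\xi_0,&\omega_i&\in-\Sign(x_0-i),\\
\dot q_i&=-q_i+\omega_i+\gamma_ix_0/k+\xi_{q_i},\\
\dot w&=-w+u+\xi_w,\\
\dot z_*&=-z_*+\nu_*+u_h+\sigma(w,u-w)+\xi_{z_*},&\nu_*&\in-\Sign(z_*),\\
\dot z_j&=-z_j+\nu_j+\ell_j(w,u-w,z_*)+\frac{x_0-k}{2k}+\xi_{z_j},\quad&\nu_j&\in-\Sign(z_j).
\end{aligned}
\end{equation}
The matrix $A$ is triangular with diagonal $-1$. The matrices $B^T$ and $C$ differ only in the measured columns $q_i$, so $K$ exists. Choose $L$ so that the measured columns of $A-LF$ are those of $-I$. The remaining column has at most $m$ off-diagonal entries, each of size at most $1/k$. Assumption 2 therefore holds with $\epsilon=1-m/k$, and
\begin{equation}\label{RA}
R=\frac{k+3}{1-m/k},\qquad(1-\delta)R\le k\le R .
\end{equation}

Consider any indistinguishable pair, and let $e=x_0-\bar x_0$. Since $q=\bar q$,
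\[
\eta_{q_i}=-(\omega_i-\bar\omega_i)-\gamma_ie/k,\qquad|\eta_{q_i}|\le2\kappa_1 .
\]
At almost every time with $e>2\kappa_1k$, this forces $\omega_i\ne\bar\omega_i$ for $i=\pm1$. Both $-1$ and $1$ then belong to $[\bar x_0,x_0]$, so $\omega_0-\bar\omega_0=-2$. Hence
\begin{equation}\label{gate}
\eta_{q_0}=2-(1-\kappa_1)e/k\quad\text{a.e.\ on }\{e>2\kappa_1k\}.
\end{equation}

(a) Let the pair be bounded on $(-\infty,0]$. When $x_0>k$ we have $\dot x_0\le-(x_0-k)$, and symmetrically when $x_0<-k$. Boundedness in backward time gives $|x_0|,|\bar x_0|\le k$. We claim that $|e(0)|\le2\kappa_1k$.

Suppose not. After exchanging the solutions we may assume $e(0)>2\kappa_1k$. Since $e\le2k$, the right side of \eqref{gate} is at least $2\kappa_1$. Equality must hold, so $e=2k$ wherever $e>2\kappa_1k$. By continuity $e\equiv2k$ on $(-\infty,0]$. Thus
\[
x_0\equiv k,\qquad\bar x_0\equiv-k,\qquad\xi_{q_0}=\kappa_1=-\bar\xi_{q_0}\quad\text{a.e.}
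\]
The Euclidean bound is exhausted by this one coordinate, so all other coordinates of $F\xi$ and $F\bar\xi$ vanish. In particular $\dot w=u-w$.

Subtracting the two equations for $z_j=\bar z_j$ gives $\bar\nu_j-\nu_j=1$. This is possible only if $z_j\equiv0$. The equation of the second solution then gives $\bar\nu_j=1-\ell_j$, hence $\ell_j\ge0$. Therefore $(w,\dot w)\in Q$ a.e.\ and $z_*=h$. The equation for $z_*$ now reduces to $\nu_*=-\sigma$, so $\sigma=1$ a.e.\ on $\{h>0\}$. By Lemma \ref{machine}(c), $w$ solves \eqref{inc} on $(-\infty,0]$. This contradicts mortality and proves the claim. Since $2\kappa_1k<\delta R$, Lemma \ref{pairs}(b) gives (a).

(b) Let $\kappa_1=0$. By \eqref{gate} and continuity, every indistinguishable pair on a nondegenerate interval has $e\in\{0,\pm2k\}$. Apply Lemma \ref{pairs}(b) with $r=0$ and $r'=k$. Indistinguishable solutions in $X$ on an interval of length $T$ end at distance at most $k$, hence at the same point. Let the observer return this point for the data on $[t-T,t]$, or $0$ if no solution in $X$ fits the data. Its error is zero as soon as the true solution has stayed in $X$ for time $T$.

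(c) Take $w$ from Lemma \ref{machine}(b), and put $u=\dot w+w$. In both solutions use this $w$, together with $q=0$, $z_j=0$, $z_*=h$ and $\nu_*=-\sigma$. Complete them by
\[
x_0=k=-\bar x_0,\qquad\omega_i=-1=-\bar\omega_i,\qquad\nu_j=-\ell_j,\qquad\bar\nu_j=1-\ell_j .
\]
Let $\xi_0=k+3$ and $\xi_{q_0}=\kappa_1$, let the other coordinates of $\xi$ vanish, and put $\bar\xi=-\xi$. Since $0\le\ell_j\le1$, all relations in \eqref{plantA} hold. The two solutions are indistinguishable and stay at distance $2k$. Lemma \ref{pairs}(a) and \eqref{RA} complete the proof.
\end{proof}

The preceding construction spends one contact on each inequality. We now show that a single contact is enough if the uncertainty is bounded in a polyhedral norm. Moreover, the plant no longer depends on the machine. Its state is $x=(x_0,z,\varphi,\chi,\psi)\in\R^3\times\R^{19}\times\R^{19}=\R^{41}$, and its equations are
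\begin{equation}\label{plantB}
\begin{gathered}
\dot z=-z+\omega+10(\sin\theta+\cos\theta)+\xi_z,\qquad\omega\in-\Sign(z),\\
\dot x_0=-x_0+\xi_0,\qquad\dot\varphi=-\varphi+\xi_\varphi,\qquad\dot\chi=-\chi+\xi_\chi,\qquad\dot\psi=-2\psi+\xi_\psi,\\
y=(\varphi-z,\ \psi-\chi).
\end{gathered}
\end{equation}
Here $\theta=t+\theta_0$, with an arbitrary known phase $\theta_0$. Assumptions 1, 2 and 4 hold with $m=1$, $\epsilon=1$, $L=0$ and $K=0$.

\begin{theorem}\label{thB}
From a Turing machine and a rational $\delta\in(0,1/2)$, one can compute a rational polytope $\Xi=-\Xi\subset\R^{41}$ with nonempty interior such that the following holds for the plant \eqref{plantB} with measurable uncertainty in $\Xi$.
\begin{enumerate}
\item[\rm(a)] If the machine is mortal, some table observer has radius at most $\delta R$.
\item[\rm(b)] If the machine is immortal, then $\rho\ge(1-\delta)R>0$.
\end{enumerate}
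\end{theorem}

\begin{proof}
Choose an integer $k\ge7NM/\delta$, and put $S=kM$ and $\gamma=1/(k(3N+S))$. Write the points of $\R^{39}$ as $(v,W,W')$, with $W=(p,w)$ and $W'=(p',w')$. Define
\[
\mathcal Q=\big\{(2\sigma(w,w'),(1,w),(0,Nw')):(w,w')\in Q\big\},\qquad
\mathcal P=\conv\big(\mathcal Q\cup(-\mathcal Q)\cup[-\gamma,\gamma]^{39}\big).
\]
The set $\mathcal Q$ is nonempty, and it is the face $p=1$ of $\mathcal P$. The following inequalities hold on the three generating sets, hence on $\mathcal P$:
\begin{gather}
|p|\le1,\qquad|p+p'|\le1,\qquad|v-p|\le1,\label{P1}\\
|p'|\le\gamma,\qquad|\tau'-Np+2N^2v|\le3N^2\gamma,\qquad\|W\|_\infty\le M,\qquad\|W'\|_\infty\le NM.\label{P2}
\end{gather}
Put $\Lambda\xi=(\xi_\varphi-\xi_z,\ \xi_\psi-\xi_\chi,\ 2\xi_\chi-\xi_\psi)$ and
\[
\Xi=\big\{\xi:\ |\xi_z|\le2,\quad2\Lambda\xi\in\mathcal P,\quad|\xi_0-k\,p(2\Lambda\xi)|\le1\big\},
\]
where $p(\cdot)$ denotes the coordinate $p$. The map $\xi\mapsto(\xi_0,\xi_z,\Lambda\xi)$ is a linear bijection. Hence $\Xi$ is a symmetric rational polytope with nonempty interior. On $\Xi$, the maximum of $|\xi_0|$ is $k+1$, and the other $40$ coordinates are bounded by $NM$. Since the $x_0$-axis lies in $\ker F$,
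\begin{equation}\label{RB}
k\le R\le k+7NM\le(1+\delta)k .
\end{equation}

(a) Consider a bounded indistinguishable pair on $(-\infty,0]$. Put $v=\omega-\bar\omega$ and $W=(p,w)=\chi-\bar\chi=\psi-\bar\psi$. Then $\eta_\chi=\dot W+W$ and $\eta_\psi=\dot W+2W$. The equality $\varphi-\bar\varphi=z-\bar z$ gives $\eta_\varphi=v+\eta_z$. Since $\mathcal P$ is convex and symmetric, we obtain
\begin{equation}\label{err}
(v,W,\dot W)=\Lambda\eta\in\mathcal P,\qquad|\eta_0-2kp|\le2\quad\text{a.e.}
\end{equation}

First, the contact never sticks. The bounded function $\zeta=z-10\sin\theta$ solves $\dot\zeta=-\zeta+\omega+\xi_z$, so $|\zeta|\le3$. A.e.\ on $\{z=0\}$ we also have $\dot z=0$, and thus
\[
|\sin\theta|\le0.3,\qquad|\sin\theta+\cos\theta|\le0.3 .
\]
These inequalities are incompatible, so $\{z=0\}$ is a null set. The same holds for $\bar z$. Hence $v\in\{0,\pm2\}$ a.e.

Next, the two friction forces coincide. Suppose that $v=2$ on a set of positive measure. By \eqref{P1}, $p(t_*)=1$ at some time $t_*$. Also by \eqref{P1}, the function $(1-p(t))\exp(t)$ is nonnegative and nondecreasing. Therefore $p\equiv1$ on $(-\infty,t_*]$, and $(v,W,\dot W)\in\mathcal Q$ a.e.\ on this half-line. There $(w,\dot w/N)\in Q$, and $\sigma(w,\dot w/N)=v/2$ belongs to $\{0,1\}$. Thus $t\mapsto w(t/N)$ solves \eqref{inc} on a half-line, which contradicts mortality. Exchanging the solutions excludes $v=-2$. Hence $v=0$ a.e.

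Now \eqref{P2} shows that the mean of $p$ over $[t-S,t]$ has absolute value at most $2M/(NS)+3N\gamma$, and that $p(t)$ differs from this mean by at most $\gamma S$. Consequently $k|p(t)|\le2/N+1\le2$. By \eqref{err}, $|\eta_0|\le6$, so $|x_0-\bar x_0|\le6$. We also have $|\varphi-\bar\varphi|=|z-\bar z|\le6$ and $\|W\|_\infty\le M$. Therefore
\[
\|x(0)-\bar x(0)\|\le\sqrt{41}\,M<\delta R,
\]
and Lemma \ref{pairs}(b) applies.

(b) Take $\theta_0=0$. Let $w^*$ be the solution in Lemma \ref{machine}(b), and put $W(t)=(1,w^*(Nt))$. Let $\sigma(t)$ be the indicator function of the intervals
\[
[s_j,s_j^+],\qquad s_j=2\pi j+2\pi n_j/N,\qquad s_j^+=s_j+\pi/(2N).
\]
Then $(2\sigma,W,\dot W)\in\mathcal Q$ a.e.

We produce these pulses by delaying the zero crossings of $z$. Let $\vartheta$ be the piecewise affine interpolant that fixes the odd multiples of $\pi$ and sends $s_j^+$ to $2\pi j$. Define $\bar\vartheta$ in the same way, with $s_j$ in place of $s_j^+$. As $5\pi/(2N)<0.01$, both functions are within $0.01$ of $t$, and their derivatives are within $0.01$ of $1$. Put $z=10\sin\vartheta$ and $\bar z=10\sin\bar\vartheta$. We have $z<0<\bar z$ on $(s_j,s_j^+)$, and the two signs agree a.e.\ elsewhere. The corresponding friction forces thus satisfy $\omega-\bar\omega=2\sigma$. The uncertainty required by the first equation of \eqref{plantB} is
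\[
\xi_z=10(\dot\vartheta\cos\vartheta-\cos t)+10(\sin\vartheta-\sin t)-\omega,
\]
so $|\xi_z|\le1.3$. The same bound holds for $\bar\xi_z$.

For the other coordinates take
\begin{gather*}
x_0=\xi_0=k,\qquad\bar x_0=\bar\xi_0=-k,\qquad\chi=\psi=W/2,\qquad\bar\chi=\bar\psi=-W/2,\\
\xi_\varphi=\xi_z+\sigma,\qquad\bar\xi_\varphi=\bar\xi_z-\sigma,\qquad\varphi(0)=z(0),\qquad\bar\varphi(0)=\bar z(0),
\end{gather*}
and define the remaining uncertainties by \eqref{plantB}. Then $2\Lambda\xi=(2\sigma,W,\dot W)=-2\Lambda\bar\xi$, so $\xi,\bar\xi\in\Xi$. Since $\sigma-\omega=-\sigma-\bar\omega$, the functions $\varphi-z$ and $\bar\varphi-\bar z$ solve the same linear initial value problem. The other outputs vanish. The two solutions are therefore indistinguishable, and their distance is at least $2k$. Lemma \ref{pairs}(a) and \eqref{RB} give $\rho\ge k\ge(1-\delta)R$.
\end{proof}

\begin{corollary}\label{cor}
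Fix a rational $\delta\in(0,1/2)$. Consider either the systems of the form described in Theorem \ref{thA} with $\kappa_1>0$, or the plant \eqref{plantB} with a symmetric rational polytope $\Xi$ with nonempty interior.
\begin{enumerate}
\item[\rm(a)] No algorithm separates the instances with $\rho\le\delta R$ from those with $\rho\ge(1-\delta)R$. Hence no algorithm approximates $\rho$ within any constant factor.
\item[\rm(b)] Suppose that an algorithm terminates on every instance and returns a rational $r\ge\rho$. Then there are infinitely many instances with $\rho\le\delta R$ on which it returns $r\ge(1-\delta)R$.
\end{enumerate}
Moreover, for systems of the form described in Theorem \ref{thA} with $\kappa_1=0$, where the uncertainty is scalar, the existence of an exact observer is undecidable.
\end{corollary}

\begin{proof}
The first and the last assertions follow from Theorems \ref{hooper}, \ref{thA} and \ref{thB}. An approximation $\rho\le r\le c_0\rho$ would separate the two cases when $c_0\delta<1-\delta$.

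For (b), the inequality $r<(1-\delta)R$ can be tested because $R^2$ is a computable rational number. It fails on every instance built from an immortal machine. If it failed on only finitely many instances built from mortal machines, this test and a finite list of exceptions would decide mortality.
\end{proof}

\begin{remark}
i) Parts (a) and (b) of Corollary \ref{cor} remain true if $\rho$ is defined by any class of causal observers that contains the table observers. They also remain true if each observer must tolerate some positive level of measurement noise.

ii) Theorem \ref{thA} holds unchanged for continuous uncertainties, as assumed in \cite{AHL}. The uncertainties in the proof of Theorem \ref{thB}(b) have jumps. That lower bound persists for continuous uncertainties under any positive noise level. Indeed, replace $\xi$ by its average $\xi^\lambda$ over $[t,t+\lambda]$, and let $x^\lambda$ be the solution with the same initial state. The function $\zeta(t)=\int_0^t\exp(A(t-s))(\xi-\xi^\lambda)\,ds$ is $O(\lambda)$ uniformly in $t$. By monotonicity, $d=x-x^\lambda-\zeta$ satisfies $\frac12\frac d{dt}\|d\|^2\le-\|d\|^2+2\|\zeta\|$. Thus both outputs change by $O(\sqrt\lambda)$, while $x_0$ and $\bar x_0$ do not change.
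\end{remark}

The last result shows that one contact is the least possible number in Theorem \ref{thB}.

\begin{proposition}\label{linear}
Suppose that $B=0$, that $A$ is Hurwitz and that the data are rational. Let $\Xi$ have nonempty interior and be a symmetric polytope or a product of centered Euclidean balls. Then one can compute a rational $r$ with $\rho\le r\le3\rho$.
\end{proposition}

\begin{proof}
By superposition we may take $f=0$. Compute positive rationals $r_0,r_1,r_2,c_0$ such that $r_0\ball\subset\Xi$, every bounded solution of $\dot e\in Ae+\Xi$ on $(-\infty,0]$ stays in $r_1\ball$, and
\[
A(r_1\ball)+\Xi\subset r_2\ball,\qquad c_0r_0\ge r_1+\|A\|(r_1+r_2).
\]
A Lyapunov equation provides $r_1$. Fix an integer $j\ge10c_0$. Let $D$ be the maximum of $\|e_{j^2}\|$ over the sequences $e_0,\dots,e_{j^2}$ with
\[
e_0=0,\qquad e_i\in\ker F\cap r_1\ball,\qquad j(e_{i+1}-e_i)-Ae_i\in\Xi .
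\]
The algebraic number $D$ is computable by Tarski's quantifier elimination.

Interpolate a maximizing sequence affinely with time step $1/j$. The interpolant satisfies $\dot e-Ae\in1.1\,\Xi$. After division by $1.1$, it can be added to or subtracted from any free motion. This gives, from any state, two continuations with the same output, and any observer ends with error at least $D/1.1$ on one of them. Repeating this choice on consecutive intervals shows that $\rho\ge D/1.1$.

Conversely, let $e$ be half the difference of a bounded indistinguishable pair on $(-\infty,0]$. Then $\dot e\in Ae+\Xi$. On $[0,j]$, the function $\hat e(t)=(t/j)e(t-j)$ is $(r_1+r_2)$-Lipschitz and satisfies $\dot{\hat e}-A\hat e\in\Xi+(r_1/j)\ball$. Averaging over each step shows that $\hat e(i/j)/1.1$ is an admissible sequence. Hence $\|e(0)\|\le1.1D$. Lemma \ref{pairs}(b), whose proof uses only the Hurwitz property in Assumption 2, gives $\rho\le2.2D$. Any rational $r\in[2.2D,2.7D]$ has the required property.
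\end{proof}

\section{Numerical examples}

The values below follow from the proofs and involve no simulation.

\begin{example}
Keep only the four states $x_0,q_{-1},q_0,q_1$ of \eqref{plantA}, with $k=1000$ and $\kappa_1=10^{-3}$. Assumption 2 holds with $\epsilon=0.997$. For $\kappa_2=1003$, the equilibria with $x_0=\pm1000$ and $q=0$ are indistinguishable. Hence
\[
1000\le\rho\le R<1007,
\]
and the sliding mode observer of \cite{AHL} is optimal to within one percent.

For any $\kappa_2<1003$, bounded solutions on $(-\infty,0]$ satisfy $|x_0|\le\max\{1,\kappa_2-3\}<k$. Then \eqref{gate} excludes $|e|>2\kappa_1k$, and Lemma \ref{pairs}(b) gives $\rho\le2$. Thus the optimal radius jumps by a factor of at least $500$ at $\kappa_2=1003$, while $R$ varies continuously.
\end{example}

\begin{example}
Identify $\zeta\in\R$ with $(\zeta,0,0,0,0)$, and take
\[
\Gamma_+=\{(\zeta,2\zeta):1\le\zeta\le3\},\qquad\Gamma_-=\{(\zeta,\zeta/3):3\le\zeta\le6\}.
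\]
Every point of $[1,6]$ starts an infinite chain. No chain is periodic, because $2^i=3^j$ forces $i=j=0$. Build \eqref{plantA} from these polytopes, with $\kappa_1=0$ and $\delta=0.01$. The proof of Theorem \ref{thA}(c) gives $\rho\ge0.99R$.

Nevertheless, distinct solutions with a common period and the same input always have different outputs. Otherwise the proof of Theorem \ref{thA}(a) would give a periodic solution of \eqref{inc}, and the proof of Lemma \ref{machine}(a) would give a periodic chain. The obstruction to exact estimation in this system cannot be found by examining equilibria and periodic regimes.
\end{example}

\section{Conclusions}

The smallest attractive set of an observer for a set-valued Lur'e system with unmatched uncertainty cannot be computed within any constant factor. We proved this for Euclidean bounds with arbitrarily many friction contacts, and for polyhedral bounds with a single contact. With arbitrarily many contacts, no decidable condition characterizes the existence of an exact observer. In the worst-case sense of Corollary \ref{cor}(b), the explicit radius of Adly, Huang and Le is as good as any radius that a terminating design procedure can certify.

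These results do not exclude better designs for particular plants. Our instances rely on exact thresholds, and we make no claim about generic data or about procedures that are compared with the optimum for a slightly larger uncertainty set. We have not settled whether the optimal radius is computable for one contact together with Euclidean bounds, or for plants of small dimension such as the rotor studied in \cite{AHL}.

\end{document}
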